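# Entropy of Near-Optimal Latent Factors of Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Minimum Determinant Factor Analysis (CMDFA) finds Gaussian factors that attain Wyner's common information $C$ of a nonsingular $n$-dimensional Gaussian vector. For a latent star, Hasan, Wei and Moharrer showed that the number $r$ of these factors is $1$ or $n-1$. We ask how much can be saved by a non-Gaussian, nonlinear latent variable whose mutual information may exceed $C$ by $\delta$, while the observed law and the conditional independence remain exact. For every nonsingular covariance and every $0<\delta\le1$, we determine the least entropy of such a variable up to an additive constant depending only on $n$. For a fixed covariance it is $\frac r2\log\log(1/\delta)+O(1)$ as $\delta\to0$, so all $n-1$ factors of a dominant star must be paid for. We bound the constant term on both sides by sphere packing densities. We also show that, for a fixed covariance, $k<r$ factors with half their mass in the unit ball and a $B$-Lipschitz conditional mean have least excess $\exp(-\Theta(B^{2k/(r-k)}))$ as $B\to\infty$.

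## I. INTRODUCTION

Factor Analysis explains the dependence among $n$ observables by latent variables, given which the observables are independent. For a Gaussian vector $X$ with Gaussian factors, this means splitting the covariance $\Sigma_x$ into a diagonal matrix and a positive semidefinite matrix, whose rank counts the factors. CMDFA [2] selects the splitting with the least mutual information between factors and observables. That minimum is Wyner's common information $C$ [3], even when non-Gaussian latent variables compete [4, Theorem 25].

Earlier work bearing on the size of the latent variable falls into three groups. The first studies the rank of convex decompositions. Saunderson et al. [5] give conditions for recovering a low rank model. Hasan, Wei and Moharrer [1] show that the CMDFA rank of a star jumps from $1$ to $n-1$ when one edge becomes dominant. These results concern linear models at the exact optimum.

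The second group measures the latent variable by its entropy [6]. Li and El Gamal [7] show that a nonsingular Gaussian vector has a discrete latent variable of entropy $C+O(n^2)$, but do not require its mutual information to approach $C$. Entropy rates for long blocks of Gaussian pairs are studied in [8], and a dimension of common information for singular pairs in [9].

The third group approximates a Gaussian law by discrete mixtures. Wu and Verdú [10] and Ma, Wu and Yang [11] bound the number of components in one dimension. Girish, Shamai and Telatar [12] impose an entropy constraint at low signal to noise ratio (SNR). In those problems the components are Gaussian by assumption and the mixture is inexact. In ours the components are arbitrary product laws and the mixture is exact.

This paper determines how far the ranks in [1] can be improved once Gaussianity, linearity and exact optimality are given up. Theorem 1 gives the least entropy up to a constant depending only on $n$, and identifies the CMDFA rank as its growth coefficient. Theorem 2 bounds the constant term for a fixed covariance, though it does not determine it exactly. Theorem 3 treats Lipschitz models with fewer factors. We then specialize to stars, where the uniformity of Theorem 1 shows at what accuracy the extra $n-2$ factors start to matter.

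## II. Definitions and Notations

Logarithms are natural, and $\log^+=\max(\log,0)$. Entropy, differential entropy and relative entropy are written $H$, $h$ and $\mathrm{KL}$. A prime denotes transposition and $\|\cdot\|$ the Euclidean norm. For a measure or density $\nu$ we put $\hat\nu(\xi)=\int e^{\mathrm i\xi'y}d\nu(y)$.

The standard Gaussian density, in any dimension, is $\varphi$. The scalar $G$ and the vector $Z$ are standard Gaussian and independent of everything else. The letter $K$ denotes a positive constant that may change between lines. It depends only on $n$ unless we say otherwise.

Following [1], a vector with $\theta_1\ge\dots\ge\theta_n>0$ is *dominant* if $\theta_1>\sum_{i\ge2}\theta_i$, and *non-dominant* otherwise.

A lattice in $\mathbb R^r$ whose shortest nonzero vector has length $1$ has *centre density* $2^{-r}$ divided by its covolume. Let $\Delta_r$ be the largest such density. The Cohn–Elkies bound [13] is
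$$\Delta_r^{LP}=\inf_F\ 2^{-r}F(0)/\hat F(0).$$
Here $F$ ranges over real, even, continuous, integrable functions with $F(\xi)\le0$ for $\|\xi\|\ge1$, $\hat F\ge0$ and $\hat F(0)>0$. For $r=1,8,24$ the two quantities coincide and equal $1/2$, $1/16$ and $1$ respectively [13]–[15].

## III. Formulation of the Problem

Let $X\sim\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$. The CMDFA solution $D^*$ maximizes $\det D$ over diagonal matrices $0\preceq D\preceq\Sigma_x$. It is unique by strict concavity of $\log\det$. Put
$$r=\operatorname{rank}(\Sigma_x-D^*),\qquad C=\tfrac12\log(\det\Sigma_x/\det D^*).$$

A *latent variable* is any $W$, jointly distributed with $X$, given which $X_1,\dots,X_n$ are independent. Its *excess* is $I(X;W)-C$. For $0<\delta\le1$ we write $\ell=\log(1/\delta)$ and study
$$\mathcal H(\delta)=\inf\{H(W):W\text{ is a countably valued latent variable of excess at most }\delta\}.$$

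Rescaling the observables changes none of these quantities, so we normalize $D^*=I$. If $r=0$ then $\mathcal H=C=0$, so we assume $r\ge1$. Write
$$\Sigma_x=I+U\operatorname{diag}(\lambda_1,\dots,\lambda_r)U',$$
where $U$ has orthonormal columns and $\lambda_1\ge\dots\ge\lambda_r>0$. Then $C=\frac12\sum_j\log(1+\lambda_j)$. Define
$$\tau_j=1+\log^+(1/\lambda_j),\qquad \mu=\max_i\,(UU')_{ii}.$$
The number $\mu\le1$ is the coherence of the factor space, as in [5]. We call direction $j$ *strong* if $\lambda_j\ge1$ and *weak* otherwise.

Let $\gamma$ be the density of $\mathcal N(0,\operatorname{diag}(\lambda_j))$. The projection $S=U'X$ has density $p_S=\gamma*\varphi$. For a latent variable $W$ we put
$$M=\mathbb E[X|W],\qquad Y=U'M.$$

## IV. Solutions to the Entropy Problem

We begin with a quantitative form of the maximum entropy argument that [4] attributes to Chen and Nair. It does not require $W$ to be discrete.

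**Lemma 1.** *Let $W$ have excess at most $\delta$, and put $\kappa_i=\mathrm{KL}(P_{X_i|W}\|\mathcal N(M_i,1))$. Then $\mathbb E\sum_i\kappa_i\le I(X;W)-C\le\delta$.*

**Proof of Lemma 1:** The matrix $D=\mathbb E\operatorname{Cov}(X|W)$ is diagonal and satisfies $0\preceq D\preceq\Sigma_x$. Since $I$ is optimal, the derivative of $\log\det((1-t)I+tD)$ at $t=0$ is nonpositive. Thus $\operatorname{tr}D\le n$. By conditional independence,
$$\mathbb E\sum_i\kappa_i=I(X;W)+\mathbb E\log\frac{p_X(X)}{\varphi(X-M)}=I(X;W)-C+\tfrac12(\operatorname{tr}D-n).\qquad\blacksquare$$

The first subsection below constructs discrete latent variables. The second proves the general theorems, and the last two treat stars.

### A. Discrete Latent Variables

An *$\epsilon$-constellation* for $(\lambda_1,\dots,\lambda_r)$ is a countably supported positive measure $\nu$ on $\mathbb R^r$ such that
$$\nu*\varphi\le p_S\ \text{ everywhere},\qquad \nu(\mathbb R^r)\ge1-\epsilon .$$
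Its *equivocation* is $\mathcal E(\nu)=H(V|V+Z)$, where $V$ has law $\nu/\nu(\mathbb R^r)$.

Lemma 2 completes a constellation to an exact model. The use of dyadic cubes comes from [7].

**Lemma 2.** *There is $K_0\ge4$, depending only on $n$, with the following property. Let $\epsilon=\delta/(K_0(1+\ell))$. Every $\epsilon$-constellation $\nu$ yields a discrete latent variable of excess at most $\delta$ with*
$$H(W)\le C+\mathcal E(\nu)+\delta(3+\ell).$$

**Proof of Lemma 2:** The remainder
$$f(x)=p_X(x)-\int\varphi(x-Uy)\,d\nu(y)$$
is nonnegative, because both terms have the same standard Gaussian factor orthogonal to the range of $U$. Its mass $\epsilon'$ is at most $\epsilon$.

For $k\ge0$, let $f_k(x)$ be the infimum of $f$ on the dyadic cube of side $2^{-k}$ containing $x$, and put $f_{-1}=0$. Then $f_k\uparrow f$. Define $W$ and $X$ as follows.

- With probability $\nu(\{y\})$, let $W=y$ and $X\sim\mathcal N(Uy,I)$. Set $J=0$.
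- For each dyadic cube $A$ of side $2^{-k}$, with probability $\int_A(f_k-f_{k-1})$, let $W=A$ and let $X$ be uniform on $A$. Set $J=k+1$.

All these conditional laws are products, and their mixture is exactly $p_X$.

The function $f$ is the convolution of $\varphi$ with a signed measure of total variation at most $2$. Also, $x\mapsto\sup_{\|v\|_\infty\le1}\|\nabla\varphi(x+v)\|$ is integrable. Hence $\int(f-f_k)\le\min(\epsilon,K2^{-k})$, and
$$\mathbb EJ=\epsilon'+\sum_{k\ge0}\int(f-f_k)\le K\epsilon\log(1/\epsilon)\le\frac{\delta}{3n}$$
when $K_0$ is large. Computing $h(X)-h(X|W)$ gives
$$I(X;W)-C\le\epsilon'\,\tfrac n2\log(2\pi e)+n\log2\cdot\mathbb EJ\le3n\,\mathbb EJ\le\delta .$$

When $J\ge1$, the pair $(X,J)$ determines $W$. Therefore $H(W|X)\le H(J)+\mathcal E(\nu)$. Comparison with a geometric law gives $H(J)\le(1+\delta)\log(1+\delta)+\delta\ell\le\delta(2+\ell)$. The claim follows from $H(W)=I(X;W)+H(W|X)$. $\blacksquare$

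Our first constellation is a lattice Gaussian. Its analysis uses the smoothing argument of [16], [17].

**Lemma 3.** *Let $\Gamma_0\subset\mathbb R^r$ be a lattice with shortest nonzero vector of length $1$ and centre density $\Delta$. For $T\ge1$ put*
$$\eta=\sum_{\omega\in T\Gamma_0\setminus\{0\}}(r+\|\omega\|^2)e^{-\|\omega\|^2/2}=O_{\Gamma_0}(T^2e^{-T^2/2}).$$
*If $\eta\le1/4$, there is a $2\eta$-constellation with*
$$\mathcal E(\nu)\le\frac r2\log\frac{eT^2}{8\pi}-\log\Delta+K\eta .$$

**Proof of Lemma 3:** Let $\Gamma=\{z:\omega'z\in2\pi\mathbb Z\text{ for all }\omega\in T\Gamma_0\}$. Its covolume is $v=(4\pi/T)^r\Delta$. For every $t\in\mathbb R^r$, Poisson summation gives
$$\Big|v\sum_{z\in\Gamma}\varphi(z-t)-1\Big|\le\eta,\qquad v\sum_{z\in\Gamma}\|z-t\|^2\varphi(z-t)\le r+\eta. \tag{1}$$

Let $R=\operatorname{diag}\big(\sqrt{\lambda_j/(1+\lambda_j)}\big)$. Give the point $Rz$, for $z\in\Gamma$, the mass $v\det R\cdot\gamma(Rz)/(1+\eta)$. Completing the square shows that
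$$\det R\cdot\gamma(Rz)\varphi(s-Rz)=p_S(s)\varphi(z-Rs).$$
By (1), $(1-2\eta)p_S\le\nu*\varphi\le p_S$.

Given $V+Z=s$, the probability of $Rz$ is proportional to $\varphi(z-Rs)$. By (1), the entropy of this law is at most
$$\frac r2\log(2\pi)+\frac{r+\eta}{2(1-\eta)}+\log\frac{1+\eta}{v},$$
which gives the stated bound. $\blacksquare$

A lattice is wasteful in a weak direction. There we use Gauss quadrature, as in [10], but reweight it so that the mixture stays below $p_S$ everywhere.

**Lemma 4.** *Let $r=1$, $\lambda<1$ and $\tau=1+\log(1/\lambda)$. If $m$ is an integer with $2e^{-m\tau/2}\le1/2$, there is a $2e^{-m\tau/2}$-constellation with $\mathcal E(\nu)\le\frac12\log m+K$.*

**Proof of Lemma 4:** Let $(z_i,w_i)_{i\le m}$ be the Gauss–Hermite rule for $\mathcal N(0,1)$. It is symmetric, has positive weights, and is exact up to degree $2m-1$ [18]. Its nodes are zeros of a solution of $d^2u/dz^2+(m+\frac12-\frac{z^2}4)u=0$. By Sturm comparison they are at least $d=\pi/\sqrt{m+1/2}$ apart.

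For $k\ge m$, the $2m$-th derivative of $z^{2k}$ is nonnegative. Hence the polynomial of degree at most $2m-1$ that matches $z^{2k}$ and its derivative at the nodes lies below $z^{2k}$. It follows that
$$\sum_iw_iz_i^{2k}\le\mathbb EG^{2k}\quad\text{for all }k,\text{ with equality for }k<m. \tag{2}$$

Put $\rho^2=\lambda/(1+\lambda)<1/2$. Give the point $\rho z_i$ the mass $(1+\lambda)^{-1/2}w_ie^{\rho^2z_i^2/2}$. By (2) and symmetry,
$$(\nu*\varphi)(s)=\frac{\varphi(s)}{\sqrt{1+\lambda}}\sum_iw_ie^{\rho sz_i}\le\frac{\varphi(s)e^{\rho^2s^2/2}}{\sqrt{1+\lambda}}=p_S(s).$$
The two power series in $s$ agree below degree $2m$. The missing mass is therefore at most
$$\sum_{k\ge m}\frac{\mathbb E(\rho^2G^2/2)^k}{k!}\le\sum_{k\ge m}\rho^{2k}\le2e^{-m\tau/2},$$
where we used $\log(1+1/\lambda)\ge\tau/2$.

Again by (2), $\mathbb E(V/\rho)^2\le2\,\mathbb E[G^2e^{G^2/4}]\le K$. Add to $V/\rho$ an independent variable uniform on $[0,d]$. The sum has bounded variance and differential entropy $H(V)+\log d$. Thus $\mathcal E(\nu)\le H(V)\le K-\log d$. $\blacksquare$

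### B. General Case

**Theorem 1.** *There is a constant $K$, depending only on $n$, such that for every $\Sigma_x\succ0$ and every $0<\delta\le1$,*
$$\left|\,\mathcal H(\delta)-C-\frac12\sum_{j=1}^r\log\Big(1+\frac{\log(1/\delta)}{\tau_j}\Big)\right|\le K .$$
*In particular, for fixed $\Sigma_x$, $\mathcal H(\delta)=\frac r2\log\log(1/\delta)+O(1)$ as $\delta\to0$.*

The CMDFA rank can thus be read from entropies alone, with no reference to linear models. A weak factor contributes a bounded amount as long as $\delta$ exceeds a fixed power of its eigenvalue.

**Proof of Theorem 1:**

*Upper bound.* Take $\epsilon$ from Lemma 2, so that $\log(1/\epsilon)\le2\ell+K$. We build a one-dimensional $(\epsilon/n)$-constellation for each $\lambda_j$.

- If $j$ is strong, use Lemma 3 with $\Gamma_0=\mathbb Z$ and $T^2=K(1+\ell)$, for a large $K$.
- If $j$ is weak, use Lemma 4 with $m=\lceil2\log(2n/\epsilon)/\tau_j\rceil$.

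In both cases the equivocation is at most $\frac12\log(1+\ell/\tau_j)+K$. The product measure is an $\epsilon$-constellation, and equivocations add. Lemma 2 gives the bound.

*Lower bound.* Let $W$ be discrete with excess at most $\delta$. We bound the atoms of $Y$ with test functions, adapting Esseen's method [19].

Put $m_j=\lfloor\ell/(10n\tau_j)\rfloor$. If $\ell<10n$, the claim follows from $H(W)\ge I(X;W)\ge C$. Otherwise every strong direction has $m_j\ge1$. A direction with $m_j=0$ contributes at most $K$ to the sum in the theorem. We omit such directions from the sums and products below. It then suffices to prove
$$H(W)\ge C+\tfrac12\sum_j\log m_j-K. \tag{3}$$

*Step 1: comparing expectations.* Let $\tilde S=Y+Z$. Lemma 1 and data processing give $\mathrm{KL}(P_S\|P_{\tilde S})\le\delta$. Hence $\int(\sqrt{p_S}-\sqrt{p_{\tilde S}})^2\le\delta$. By Cauchy–Schwarz, every real $\Phi$ with finite second moments satisfies
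$$|\mathbb E\Phi(\tilde S)-\mathbb E\Phi(S)|\le\sqrt\delta\,\Big(\sqrt{\mathbb E\Phi(S)^2}+\sqrt{\mathbb E\Phi(\tilde S)^2}\Big). \tag{4}$$

*Step 2: one-dimensional tests.* The Fejér kernel
$$b_\Omega(y)=\int_{-1}^1(1-|t|)e^{\mathrm it\Omega y}dt=\Big(\frac{\sin(\Omega y/2)}{\Omega y/2}\Big)^2$$
has integral $2\pi/\Omega$, and its $k$-th derivative is bounded by $\Omega^k$. Put $\Omega_j=\sqrt{m_j/2}$. For each $a\in\mathbb R$ we construct real functions with
$$g_{j,a}\ge0,\qquad g_{j,a}(a)\ge1,\qquad \mathbb E\,\Phi_{j,a}(y+G)=g_{j,a}(y).$$

For strong $j$, take $g_{j,a}(y)=b_{\Omega_j}(y-a)$ and
$$\Phi_{j,a}(x)=\int_{-1}^1(1-|t|)e^{t^2\Omega_j^2/2}e^{\mathrm it\Omega_j(x-a)}dt .$$
Then
$$|\Phi_{j,a}(x)|\le\frac{Ke^{m_j}}{1+(x-a)^2},\qquad \sum_{q\in\mathbb Z}\ \sup_{a\in[q,q+1)}\mathbb E\,g_{j,a}(\sqrt{\lambda_j}G)\le\frac K{\sqrt{m_j}}. \tag{5}$$
The first bound follows by integrating by parts twice. For the second, the suprema of a Gaussian density of variance at least $1$ over consecutive unit intervals sum to at most $2$. The sum in (5) is therefore at most $2\int b_{\Omega_j}$.

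For weak $j$, let $P(v)$ be the Taylor polynomial at $0$, of degree $2m_j-1$, of $b_{\Omega_j}(v-a/\sqrt{\lambda_j})$, plus the term $(\Omega_jv)^{2m_j}/(2m_j)!$. By Taylor's theorem,
$$0\le P(v)-b_{\Omega_j}(v-a/\sqrt{\lambda_j})\le2(\Omega_jv)^{2m_j}/(2m_j)! .$$
Take $g_{j,a}(y)=P(y/\sqrt{\lambda_j})$ and $\Phi_{j,a}(x)=\mathbb E\,g_{j,a}(x+\mathrm iG)$. This operation inverts Gaussian smoothing on polynomials. The coefficient of $v^k$ in $P$ is at most $\Omega_j^k/k!$ in modulus. Hence, uniformly in $a$,
$$|\Phi_{j,a}(x)|\le\lambda_j^{-m_j}\,\mathbb Ee^{\Omega_j(|x|+|G|)}\le2e^{m_j\tau_j+\Omega_j|x|}, \tag{6}$$
$$\mathbb E\,g_{j,a}(\sqrt{\lambda_j}G)\le\frac{\sqrt{2\pi}}{\Omega_j}+\frac{2(m_j/4)^{m_j}}{m_j!}\le\frac K{\sqrt{m_j}}. \tag{7}$$

*Step 3: the atoms of $Y$.* Let $Q=(\lfloor Y_j\rfloor)_{j\text{ strong}}$, which is constant if no direction is strong. For each value $q$ of $Q$, let $a^q$ be a most probable value of $Y$ given $Q=q$. Put
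$$p=\sum_q\mathbb P(Y=a^q),\qquad \Phi(x)=\sum_q\prod_j\Phi_{j,a^q_j}(x_j).$$
We have $\sum_jm_j\tau_j\le\ell/10$. By (5) and (6), the series for $\Phi(x)$ is absolutely bounded by
$$Ke^{\ell/10}\exp\Big(\sum_{j\text{ weak}}\Omega_j|x_j|\Big).$$

The weak coordinates of $S$ are independent with variances at most $2$, so
$$\mathbb E\exp\Big(2\sum_{j\text{ weak}}\Omega_j|S_j|\Big)\le Ke^{2\ell/10}.$$
By Jensen's inequality the same bound holds for $Y=\mathbb E[S|W]$. For $\tilde S$ it holds with $Ke^{3\ell/10}$. The right side of (4) is thus at most $K\delta^{1/4}$, and the series may be integrated term by term. Using (5) and (7),
$$p\le\mathbb E\sum_q\prod_jg_{j,a_j^q}(Y_j)=\mathbb E\Phi(\tilde S)\le K\prod_jm_j^{-1/2}+K\delta^{1/4}.$$
Since $\prod_jm_j^{-1/2}\ge e^{-\ell/20}$, the first term absorbs the second. Entropy is at least minus the logarithm of the largest probability, so Jensen's inequality gives
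$$H(Y|Q)\ge-\log p\ge\tfrac12\sum_j\log m_j-K .$$

*Step 4: the entropy of $Q$.* For strong $j$ we have $\mathbb E(S_j-Q_j)^2\le\operatorname{tr}D+1\le n+1$, with $D$ as in Lemma 1. The Gaussian maximum entropy bound gives
$$H(Q)\ge I\big(Q;(S_j)_{j\text{ strong}}\big)\ge\frac12\sum_{j\text{ strong}}\log\frac{1+\lambda_j}{n+1}\ge C-K .$$
Now (3) follows from $H(W)\ge H(Y)=H(Q)+H(Y|Q)$. $\blacksquare$

#### 1) Bounds of the Constant Term

Estimate (4) ignores the product form of the conditional laws. The next lemma uses it to replace $\sqrt\delta$ by $\delta$ in the fastest growing term.

**Lemma 5.** *Let $W$ be any latent variable of excess at most $\delta$, and let $\nu$ be the law of $Y$. For all $\xi\in\mathbb R^r$,*
$$|\hat\nu(\xi)-\hat\gamma(\xi)|\le K\big(\sqrt\delta\,e^{\mu\|\xi\|^2/2}+\delta\,e^{\|\xi\|^2/2}\big).$$

**Proof of Lemma 5:** Put $x=U\xi$, so that $\|x\|=\|\xi\|$ and $x_i^2\le\mu\|\xi\|^2$. By Pinsker's inequality,
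$$\mathbb E[e^{\mathrm ix_iX_i}|W]=e^{\mathrm ix_iM_i}(e^{-x_i^2/2}+\zeta_i),\qquad|\zeta_i|\le\min(2,\sqrt{2\kappa_i}).$$
Multiply these identities, take expectations, and multiply by $e^{\|\xi\|^2/2}$. This gives
$$\hat\gamma(\xi)=\mathbb E\Big[e^{\mathrm i\xi'Y}\prod_i(1+e^{x_i^2/2}\zeta_i)\Big].$$
Expand the product. The constant term gives $\hat\nu(\xi)$. By Lemma 1 and Cauchy–Schwarz, $\mathbb E|\zeta_i|\le\sqrt{2\delta}$, and a product of two or more of the $|\zeta_i|$ has mean at most $K\delta$. $\blacksquare$

**Theorem 2.** *Fix $\Sigma_x\succ0$ with $r\ge1$. As $\delta\to0$,*
$$\mathcal H(\delta)\le\frac r2\log\frac{e\ell}{4\pi}+\frac12\sum_j\log(1+\lambda_j)-\log\Delta_r+o(1),$$
$$\mathcal H(\delta)\ge\frac r2\log\frac{e\ell}{4\pi\max(1,2\mu)}+\frac12\sum_j\log\lambda_j-\log\Delta_r^{LP}-o(1).$$

If $\mu\le1/2$ and $r\in\{1,8,24\}$, the constant terms differ by at most $\sum_j1/(2\lambda_j)$. Under these conditions the lattices $\mathbb Z$, $E_8$ and Leech give the optimal constant in the limit where all $\lambda_j$ are large.

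**Proof of Theorem 2:** Fix $0<a<1/2$. For the upper bound, use Lemma 3 with a densest lattice and $T^2=2(1+a)\ell$. For small $\delta$ we have $2\eta\le\epsilon$, so Lemma 2 applies. Then let $a\to0$.

For the lower bound, take any sequence $\delta\to0$ and discrete latent variables of excess at most $\delta$. By Lemma 5, the law $\nu$ of $Y$ converges weakly to $\gamma$. Put
$$T^2=2(1-2a)\ell/\max(1,2\mu).$$
Fix a function $F$ as in Section II and a strictly positive periodic trigonometric polynomial $\psi$.

The transform $\widehat{\psi\nu}$ is a fixed finite combination of translates of $\hat\nu$. Lemma 5 therefore gives $\widehat{\psi\nu}-\widehat{\psi\gamma}=O(\delta^{a/2})$, uniformly on $\|\xi\|\le T$. Since $\hat F\ge0$, we also have $F\le F(0)$. Hence
$$\begin{aligned}
\hat F(0)\sum_y\nu(\{y\})^2\psi(y)^2&\le\iint\hat F(T(y-z))\psi(y)\psi(z)\,d\nu(y)\,d\nu(z)\\
&=T^{-r}\int F(\xi/T)\,|\widehat{\psi\nu}(\xi)|^2d\xi\\
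&\le T^{-r}F(0)\int_{\|\xi\|\le T}|\widehat{\psi\nu}(\xi)|^2d\xi\\
&\le(2\pi/T)^rF(0)\Big(\int\psi^2\gamma^2+o(1)\Big).
\end{aligned}$$
The last step uses Plancherel's identity. By Jensen's inequality,
$$H(Y)\ge\mathbb E\log\psi(Y)^2-\log\sum_y\nu(\{y\})^2\psi(y)^2 .$$
As $\log\psi$ is bounded and continuous, we obtain
$$H(W)\ge r\log\frac T{4\pi}-\log\frac{2^{-r}F(0)}{\hat F(0)}+\Big[\int\gamma\log\psi^2-\log\int\psi^2\gamma^2\Big]-o(1).$$

It remains to choose $\psi$. Let $\psi_N$ be the periodic extension of $\gamma^{-1/2}$ from $[-N,N]^r$. It is continuous, and $\gamma(0)^{-1/2}\le\psi_N\le\gamma^{-1/2}$. Thus $\int\psi_N^2\gamma^2\le1$, and dominated convergence gives
$$\int\gamma\log\psi_N^2\to h(\gamma)=\tfrac12\sum_j\log(2\pi e\lambda_j).$$
Each $\psi_N$ is a uniform limit of positive trigonometric polynomials. The supremum of the bracket over $\psi$ is therefore at least $h(\gamma)$. Optimize over $F$ and let $a\to0$. $\blacksquare$

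#### 2) Fewer than $r$ Factors

We can also constrain the number of factors directly. Let $\delta_k(B)$ be the infimum of the excess over latent variables $W\in\mathbb R^k$ such that $\mathbb P(\|W\|\le1)\ge1/2$ and $M$ is a $B$-Lipschitz function of $W$. The first condition fixes the scale of $W$. Its law is otherwise arbitrary and may be discrete.

**Theorem 3.** *Fix $\Sigma_x\succ0$ and $1\le k<r$. There is $K$, depending on $\Sigma_x$, such that for all sufficiently large $B$,*
$$\exp\big(-KB^{2k/(r-k)}\big)\le\delta_k(B)\le\exp\big(-B^{2k/(r-k)}/K\big).$$

Lipschitz models with fewer than $r$ factors can therefore approach $C$, but none attains it.

**Proof of Theorem 3:** Constants in this proof may depend on $\Sigma_x$.

For the lower bound, let $W$ be admissible with excess at most $\delta$, and put $T=\sqrt{\ell/2}$. We may assume $T,B\ge1$. Lemma 5 gives $\int_{\|\xi\|\le T}|\hat\nu|\le K$.

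Take $\Omega=T/\sqrt r$. The kernel $\prod_jb_\Omega(y_j-a_j)$ is at least $1/K$ on $\|y-a\|\le1/T$. Its Fourier representation is supported in $\|\xi\|\le T$, with density at most $\Omega^{-r}$ in modulus. Every ball of radius $1/T$ therefore has $\nu$-mass at most $KT^{-r}$.

The unit ball of $\mathbb R^k$ splits into at most $K(BT)^k$ sets of diameter $1/(BT)$. On each of them, $Y$ stays in a ball of radius $1/T$. Hence $1/2\le K(BT)^kT^{-r}$, which gives $\ell\le KB^{2k/(r-k)}$.

For the upper bound, use Lemmas 2 and 3 with $\Gamma_0=\mathbb Z^r$ and $T^2=K(1+\ell)$. We have $\mathbb P(J\ne0)\le1/4$ and $\mathbb E\|M\|^2\le\operatorname{tr}\Sigma_x$. So there is an integer $1\le N\le KT$ such that, with probability at least $1/2$,
$$J=0\quad\text{and}\quad M=(2\pi/T)URz\ \text{ for some }z\in\{-N,\dots,N\}^r .$$

We relabel the values of $W$ by points of $\mathbb R^k$. Cut the grid into $(2N+1)^{r-k}$ sheets by fixing the last $r-k$ coordinates. Place isometric copies of the sheets in $\mathbb R^k$, at mutual distances at least the diameter $2N\sqrt r$ of the grid. No distance decreases, and the copies fit in a ball of radius $KN^{r/k}$.

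Shrink this ball to the unit ball. On these labels, $M$ is Lipschitz with constant $KT^{(r-k)/k}$. Label the countably many remaining values one at a time, each far enough from the earlier labels to preserve this constant. By Kirszbraun's theorem the map extends to $\mathbb R^k$. Taking $\ell$ to be a small multiple of $B^{2k/(r-k)}$ finishes the proof. $\blacksquare$

### C. Non-dominant Case

The star of [1] has unit variances and correlations $\alpha_i\alpha_j$, where $1>|\alpha_1|\ge\dots\ge|\alpha_n|>0$. Put $\theta_i=|\alpha_i|/\sqrt{1-\alpha_i^2}$, so that $\theta_i^2$ is the SNR of observable $i$. After rescaling and sign changes, $\Sigma_x=I+\theta\theta'$.

If $\theta$ is non-dominant, then $D^*=I$ [1, Theorem 2]. Indeed, closing a polygon gives planar unit vectors $t_i$ with $\sum_i\theta_it_i=0$. Pairing $D\preceq\Sigma_x$ with their Gram matrix gives $\operatorname{tr}D\le n$, and hence $\det D\le1$.

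Thus $r=1$, $\lambda_1=\|\theta\|^2$ and $\mu=\theta_1^2/\|\theta\|^2$. Theorems 1 and 2 give the following.

**Corollary 1.** *For a fixed non-dominant star, $\mathcal H(\delta)=\frac12\log\log(1/\delta)+O(1)$ as $\delta\to0$. If also $\theta_1^2\le\sum_{i\ge2}\theta_i^2$, then*
$$\frac12\log\frac{e\|\theta\|^2\ell}{\pi}-o(1)\le\mathcal H(\delta)\le\frac12\log\frac{e(1+\|\theta\|^2)\ell}{\pi}+o(1).$$

### D. Dominant Case

Now suppose that the margin $\beta=\theta_1-\sum_{i\ge2}\theta_i$ is positive.

**Corollary 2.** *Fix $n\ge3$ and $A>1$. Uniformly over dominant $\theta\in[1/A,A]^n$ and $0<\delta\le1$,*
$$\mathcal H(\delta)=\frac12\log(1+\ell)+\frac{n-2}2\log\Big(1+\frac{\ell}{1+\log^+(1/\beta)}\Big)+O_{n,A}(1).$$

For a fixed dominant star this is $\frac{n-1}2\log\log(1/\delta)+O(1)$. As $\beta\to0$, the extra $n-2$ factors have bounded cost precisely when $\delta$ is at least a fixed power of $\beta$. By Theorem 3, the least excess with a single $B$-Lipschitz factor, for a fixed dominant star, is $\exp(-\Theta(B^{2/(n-2)}))$.

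**Proof of Corollary 2:** We need the eigenvalues of the dominant solution of [1]. We rederive that solution in the coordinates where $\Sigma_x=I+\theta\theta'$. For $\sigma\ge0$ put
$$t_i(\sigma)=-\frac{\sigma\theta_i}2\pm\sqrt{1+\frac{\sigma^2\theta_i^2}4},$$
with the plus sign only for $i=1$. Then $1/t_i-t_i=\sigma\theta_i$.

The function $\sigma-\theta't(\sigma)$ equals $-\beta$ at $0$, and its derivative lies in $[1,1+\|\theta\|^2]$. It therefore has a root
$$\sigma\in[\beta/(1+\|\theta\|^2),\ \beta].$$
At this root put $d_i=t_i^{-2}$ and $\Sigma_t=\Sigma_x-\operatorname{diag}(d_i)$. Then $\Sigma_tt=0$, and $1-d_i=\sigma\theta_i/|t_i|>0$ for $i\ge2$. The principal submatrix of $\Sigma_t$ on $\{2,\dots,n\}$ is thus positive definite. Since $t_1\ne0$, the matrix $\Sigma_t$ is positive semidefinite of rank $n-1$.

Every feasible $D$ satisfies $\sum_iD_{ii}/d_i=t'Dt\le t'\Sigma_xt=n$. By the arithmetic–geometric mean inequality, $D^*=\operatorname{diag}(d_i)$.

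Up to factors depending on $n$ and $A$, the $d_i$ and the largest eigenvalue of $\Sigma_t$ are of order $1$. The other $n-2$ positive eigenvalues are at least $\min_{i\ge2}(1-d_i)$, by interlacing. They are at most $\max_{i\ge2}(1-d_i)$, by restriction to $\theta^\perp$. Both bounds are of order $\beta$.

Normalizing by $D^*$ changes these eigenvalues by bounded factors. Hence $\lambda_1$ is of order $1$, the eigenvalues $\lambda_2,\dots,\lambda_{n-1}$ are of order $\beta$, and $C$ is bounded. Apply Theorem 1. $\blacksquare$

## V. Numerical Data

Consider the star with $\alpha_i^2=1/2$ for all $i$, so that $\|\theta\|^2=n$. The table evaluates the bounds of Corollary 1 on the limit points of $\mathcal H(\delta)-\frac12\log\log(1/\delta)$, in nats and rounded to three decimals.

| $n$ | Lower bound | Upper bound |
|---|---|---|
| 3 | 0.477 | 0.621 |
| 10 | 1.079 | 1.127 |
| 100 | 2.230 | 2.235 |

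Common information adds over independent stars, but $\mathcal H$ does not. For $r$ independent copies of this star, Theorem 2 shows that one joint latent variable saves at least
$$r\log2+\log\Delta_r-\tfrac r2\log(1+1/n)-o(1)$$
nats over $r$ separate ones, each of excess at most $\delta$. For $n=100$ and small $\delta$, the saving exceeds $2.73$ nats with eight copies and $16.5$ nats with twenty-four.
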